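# SET PACKING FACETS AND WEIGHTED SHIFTED COLUMNS FOR THE MAXIMUM k-COLORABLE SUBGRAPH PROBLEM WITH ORBITOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull $\mathrm{OP}_k(G)$ of the partial $k$-colorings of a labeled graph $G$ whose color classes are sorted lexicographically. Januschowski and Pfetsch gave facet criteria for four families of inequalities for this polytope. We replace these criteria by two classification theorems.

The first gives the dimension of the face defined by any valid inequality with 0/1-coefficients and right-hand side 1. It characterizes all facets of this form, and it strengthens any such inequality to a facet in polynomial time.

The second characterizes all facets without a positive coefficient on the first color, in particular all facets through the origin. Its criterion consists of combinatorial conditions and a facet condition for a Minkowski sum of polytopes with fewer colors. If the positive coefficients belong to a single color, the latter becomes a condition on stable sets of $G$. As a consequence, every non-trivial facet of the stable set polytope of $G[\{k,\dots,n\}]$ yields an explicit facet on color $k$. Our results also correct several of the earlier criteria.

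## 1. Introduction

The maximum $k$-colorable subgraph problem asks for a heaviest induced subgraph that can be colored with $k$ colors. Its assignment formulation is invariant under permutations of the colors. This symmetry disappears if the columns of the assignment matrix are sorted lexicographically, that is, if the matrix lies in the packing orbitope of Kaibel and Pfetsch [7]. We write $\mathrm{OP}_k(G)$ for the convex hull of the remaining solutions.

Januschowski and Pfetsch [5] investigated how the graph and the sorting interact in this polytope. Their main results are facet criteria for four families:

- packing inequalities (Theorem 13 of [5]) and packing-clique inequalities (Theorems 15 and 17);
- shifted column inequalities (SCIs, Theorem 20) and clique shifted column inequalities (CSCIs, Theorems 23 and 24).

The goal of this paper is to pass from these families to all facets with a prescribed pattern of coefficients, for every graph, labeling, and number of colors.

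The first two families have the form $x(K)\le 1$. Theorem 3 determines the affine hull of the face of *every* valid inequality of this form. The inequality defines a facet exactly if $K$ is maximal and a certain exchange of entries is impossible.

The last two families have no positive coefficient in the first column. Theorem 9 characterizes *all* facets with this property. To the left of the first positive coefficient, each such facet is a weighted sum of shifted columns. The remaining part must define a facet of a Minkowski sum of smaller polytopes of the same kind. In general this last condition is a reduction rather than an explicit list, and it contains the facet problem for arbitrary stable set polytopes. We evaluate it in two cases. Theorem 12 gives a polynomial-time criterion for a common generalization of SCIs and CSCIs. Theorem 15 treats arbitrary weights on one column, and thereby extends the CSCI criteria from cliques to all stable set inequalities.

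Specializing our results shows that Theorems 15, 17, and 24 of [5] do not hold as stated. We give counterexamples and corrected criteria. All references to statements in [5] use its version of March 2011.

The outline is as follows. Section 2 collects basic properties of solutions. Section 3 deals with inequalities $x(K)\le1$, and Section 4 with inequalities that have no positive coefficient in the first column.

### 1.1. Related Work

Margot [8] surveys symmetry handling in integer programming. Packing orbitopes are completely described in [7], where SCIs and CSCIs were introduced. Faenza and Kaibel [2] reproved this description with a network flow formulation. Our chains correspond to the paths in their network. Faenza [1] combined orbitopes with graph coloring, and [6] contains a computational study of the present problem. Hojny, Jäger, Pfetsch, and Verschae [4] study the related question for stable sets with Schreier–Sims cuts, which lead to a different polytope.

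As far as we know, [5] contains the strongest earlier facet results for $\mathrm{OP}_k(G)$. The non-clique condition in Theorem 12 comes from there. Theorem 3 is an analogue of Padberg's theorem [9] that maximal cliques define facets of set packing polytopes. Maximality alone does not suffice here, because $\mathrm{OP}_k(G)$ is not down-monotone. The proof of Theorem 9 uses shortest path potentials, and it perturbs their level sets as one does for order polytopes [10].

### 1.2. Notation and Basic Definitions

Let $G=(V,E)$ be a simple graph with $V=[n]=\{1,\dots,n\}$. We write $\Gamma(v)$ for the neighborhood of $v$, $G[u,v]$ for the subgraph induced by $\{u,\dots,v\}$, and $\mathrm P(G)$ for the stable set polytope. We assume $n>k>1$. However, the definitions, Lemmas 1 and 2, and Theorem 3 apply to all $n,k\ge1$, and we use them in this generality for subgraphs.

Put $k(v):=\min\{v,k\}$. A *cell* is an element of $\mathcal I_{nk}:=\{(v,c): v\in[n],\ c\in[k(v)]\}$. The cell $(v,c)$ lies in row $v$, in column $c$, and on *diagonal* $v-c+1$. We write $\langle\delta,c\rangle:=(\delta+c-1,c)$ for the cell of column $c$ on diagonal $\delta$. For a set $K$ of cells, $x(K):=\sum_{q\in K}x_q$.

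The topmost cell of a set of cells in a given column is its *head* in that column. A *solution* is a set of cells with the following properties:

- it has at most one cell in each row, and its rows in each column form a stable set;
- its non-empty columns are $1,\dots,r$ for some $r\ge0$;
- the rows of its heads increase strictly, or equivalently, their diagonals satisfy $d_1\le\dots\le d_r$.

We identify solutions with their incidence vectors. Their convex hull is $\mathrm{OP}_k(G)\subseteq\mathbb R^{\mathcal I_{nk}}$. A solution is *tight* for an inequality if it satisfies it with equality.

A *shifted column* of length $\eta$ is a set $\{\langle1,c_1\rangle,\dots,\langle\eta,c_\eta\rangle\}$ with $c_1\le\dots\le c_\eta$.

## 2. Chains and Conflicts

A *chain* of length $r$ is a set of cells $\{\langle d_1,1\rangle,\dots,\langle d_r,r\rangle\}$ with $d_1\le\dots\le d_r$. Every chain is a solution, whatever the graph. The *straight chain* to $\langle\delta,r\rangle$ has $d_1=\dots=d_r=\delta$.

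**Lemma 1.** *A solution remains a solution if we delete a cell that is not a head, or any cell of its last non-empty column. Moreover, $\mathrm{OP}_k(G)$ is full-dimensional.*

*Proof.* The first deletion changes no head. The second removes the last head, moves it down, or leaves it unchanged. Every unit vector is the difference of a straight chain and a shorter, possibly empty, one. □

Two distinct cells are *compatible* if some solution contains both. Otherwise they *conflict*.

**Lemma 2.** *Distinct cells $(u,c)$ and $(v,t)$ with $c\le t$ conflict if and only if one of the following holds:*

1. *$u=v$;*
2. *$c=t$ and $\{u,v\}\in E$;*
3. *$c<t$, $u\ne v$, $u-c>v-t$, and $u$ is adjacent to every $w$ with $c\le w\le v-(t-c)-\varepsilon$. Here $\varepsilon=1$ if $u<v$, and $\varepsilon=0$ otherwise.*

*Proof.* Cases 1 and 2 are clearly conflicts, so let $u\ne v$. If $c=t$ and $\{u,v\}\notin E$, add the lower cell to the straight chain to the upper one. If $c<t$ and $u-c\le v-t$, both cells lie on a common chain.

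It remains to consider $c<t$ and $u>v-(t-c)$. Suppose that a solution contains both cells, and let $(w,c)$ be its head in column $c$. Then $w\le v-(t-c)<u$, so $w$ is not adjacent to $u$. The heads of columns $c+1,\dots,t-1$ occupy distinct rows strictly between $w$ and $v$, and none of them is in row $u$. Hence $w\le v-(t-c)-\varepsilon$.

Conversely, if such a non-neighbor $w$ exists, some chain passes through $(w,c)$, avoids row $u$, and ends in $(v,t)$. Adding $(u,c)$ to it gives a solution. □

A *conflict clique* is a non-empty set of pairwise conflicting cells. For $K\neq\varnothing$, the inequality $x(K)\le1$ is valid if and only if $K$ is a conflict clique.

## 3. Set Packing Inequalities

Let $K$ be a conflict clique, and let $\ell$ be the last column that it meets. For $c<\ell$, let $h_c$ be the largest diagonal of a cell of $K$ in a column to the right of $c$. Define
$$
B_c:=\{\langle\delta,c\rangle:\delta\le h_c\},\qquad K^c:=\{(v,t)\in K:t\le c\}\cup B_c .
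$$
Thus $K^c$ exchanges the part of $K$ to the right of column $c$ for the top of column $c$. Let

- $\mathrm{Ext}(K)$ be the set of cells outside $K$ that conflict with all cells of $K$;
- $T(K)$ be the set of columns $c<\ell$ for which $K^c$ is a conflict clique.

By Lemma 2, both sets can be computed in polynomial time.

**Theorem 3.** *Let $K$ be a conflict clique. The affine hull of the face of $\mathrm{OP}_k(G)$ defined by $x(K)\le1$ is given by the linearly independent equations*
$$
x(K)=1,\qquad x_q=0\quad(q\in\mathrm{Ext}(K)),\qquad x(K^c)=1\quad(c\in T(K)). \tag{1}
$$
*Hence the face has dimension $|\mathcal I_{nk}|-1-|\mathrm{Ext}(K)|-|T(K)|$. It is a facet if and only if $\mathrm{Ext}(K)$ and $T(K)$ are empty.*

*Proof.* We have $h_1\ge\dots\ge h_{\ell-1}\ge1$. Each cell of $B_c$ lies on a chain with a cell of $K$ in a later column. Thus $B_c$ is disjoint from $K$ and from $\mathrm{Ext}(K)$. The cells of $\mathrm{Ext}(K)$, and those of $B_c$ for $c\in T(K)$, therefore occur in only one equation of (1) each. This proves independence.

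A tight solution contains no cell of $\mathrm{Ext}(K)$. If its cell of $K$ lies in a column $\le c$, that cell belongs to $K^c$. Otherwise its head in column $c$ lies in $B_c$. So all equations (1) hold on the face.

Now let $a^{\mathrm T}x=a_0$ be any equation that holds on the face.

**Claim 1.** *The vector $a$ has a constant value $\gamma_c$ on each $B_c$. Moreover, $a_\kappa=a_0-(\gamma_1+\dots+\gamma_{t-1})$ for each $\kappa\in K$ in column $t$.*

*Proof.* Choose $\langle h_c,t\rangle\in K$ with $t>c$. For $\delta\le h_c$, the chain with
$$
d_1=\dots=d_{c-1}=1,\qquad d_c=\delta,\qquad d_{c+1}=\dots=d_t=h_c \tag{2}
$$
is tight. Varying $\delta$ proves the first assertion. For the second, use the straight chain to $\kappa$, whose other cells lie in $B_1,\dots,B_{t-1}$. □

**Claim 2.** *If $c<\ell$ and $c\notin T(K)$, then $\gamma_c=0$.*

*Proof.* Some $q\in B_c$ is compatible with another cell of $K^c$. Suppose first that this cell also lies in $B_c$. Take the chain (2) through the upper of the two cells. Its cells to the right of column $c$ lie below all rows of $B_c$, so we can add the lower cell. Both solutions are tight, and hence $\gamma_c=0$.

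Otherwise some solution contains $q$ and a cell $\kappa\in K$ in a column $t\le c$. Its heads in columns $1,\dots,c$ lie in $B_1,\dots,B_c$, so $\kappa$ is not a head. For each $r$ with $t\le r\le c$, the first $r$ heads together with $\kappa$ form a tight solution. Claim 1 gives $\gamma_t+\dots+\gamma_r=0$ for all these $r$. Thus $\gamma_c=0$. □

**Claim 3.** *If $q$ lies neither in $K$, nor in $\mathrm{Ext}(K)$, nor in any $B_c$, then $a_q=0$.*

*Proof.* Some solution contains $q$ and a cell $\kappa\in K$. If $q$ is not a head, delete it. If $q$ is the head of column $c$, then $\kappa$ lies in a column $\le c$, since otherwise $q\in B_c$. In this case, delete all columns to the right of $c$, and then delete $q$. Either way, Lemma 1 gives two tight solutions that differ only in $q$. □

By subtracting multiples of the equations (1), we may assume that $\gamma_c=0$ for $c\in T(K)$, that $a_0=0$, and that $a$ vanishes on $\mathrm{Ext}(K)$. The three claims then give $a=0$. □

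**Corollary 4.** *Given a conflict clique $K$, one can find in polynomial time a facet-defining inequality $x(K')\le1$ whose facet contains the face of $x(K)\le1$.*

*Proof.* Replace $K$ by $K\cup\{q\}$ for some $q\in\mathrm{Ext}(K)$, or by $K^c$ for some $c\in T(K)$, as long as possible. By (1), the new face contains the old one. It also contains the straight chain to $q$ or to $\langle1,c\rangle$, respectively, which the old face does not. Thus the dimension grows in every step. □

### 3.1. Packing and Packing-Clique Inequalities

Let $\mathrm{row}_i$ be the set of cells in row $i$. The next result decides when the packing inequality $x(\mathrm{row}_i)\le1$ defines a facet. If $i$ has a smaller non-neighbor, it also lists all set packing facets that strengthen it.

**Corollary 5.** *Let $i\ge2$, and put*
$$
L:=\{u>i:[i]\subseteq\Gamma(u)\},\qquad M:=\{v:k\le v<i,\ [v]\subseteq\Gamma(i)\}.
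$$
*If $[i-1]\subseteq\Gamma(i)$, then $x(\mathrm{row}_i)\le1$ does not define a facet. Otherwise, the facet-defining inequalities $x(K)\le1$ with $K\supseteq\mathrm{row}_i$ are exactly*
$$
x(\mathrm{row}_i)+x(C\times\{1\})+x(C'\times\{k\})\le1,
$$
*where $C$ and $C'$ are maximal cliques of $G[L]$ and $G[M]$, taken to be empty if the respective set is empty.*

*Proof.* For $K=\mathrm{row}_i$ we have $B_c=\{(v,c):c\le v<i\}$. A cell $(u,t)$ with $u>i$ and $t\ge2$ lies on a chain with $(i,\min\{t-1,i\})$. So only cells $(u,1)$ with $u>i$ and cells $(v,k)$ with $v<i$ can belong to $\mathrm{Ext}(K)$. Lemma 2 gives
$$
\mathrm{Ext}(K)=(L\times\{1\})\cup(M\times\{k\}),
$$
and it shows that all cells of the first part conflict with all cells of the second.

If $K^c$ is a conflict clique, then $i$ is adjacent to $c,\dots,i-1$. For $t<c$, the conflict of $(i,t)$ with $(i-1,c)$ shows that $i$ is also adjacent to $t$. Thus $T(K)\neq\varnothing$ implies $[i-1]\subseteq\Gamma(i)$. Conversely, if $[i-1]\subseteq\Gamma(i)$, then $i-1\in T(K)$ for $i\le k$, and $k\in M$ for $i>k$.

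Finally, adding cells of $\mathrm{Ext}(K)$ changes neither $\ell$ nor the numbers $h_c$, so it can only enlarge the sets $K^c$. The assertion follows from Theorem 3. □

The case $L=M=\varnothing$ recovers [5, Theorem 13] for $i\ge2$. Row 1 is an exception to that theorem: by Theorem 3, $x_{11}\le1$ defines a facet exactly if node 1 is isolated.

For $j\in[k]$ and a non-empty clique $C\subseteq\{j,\dots,n\}$, consider the condition

**(R)** every cell to the right of column $j$ is compatible with some cell of $C\times\{j\}$.

**Lemma 6.** *Let $D:=\{w\in C:w>k,\ w\notin\Gamma(j)\}$. Then (R) holds if and only if $j=k$, or $j\in C$, or $|D|\ge2$, or $D=\{w\}$ and $(w,k)$ is compatible with a cell of $C\times\{j\}$.*

*Proof.* The case $j=k$ is trivial, and $(j,j)$ lies on a chain with every cell to its right. So let $j<k$ and $j\notin C$.

A solution containing $(k,k)$ contains $(1,1),\dots,(k,k)$. Hence (R) requires $D\ne\varnothing$. For $w\in D$ and a cell $(u,t)$ with $t>j$ and $u\ne w$, the cells $(1,1),\dots,(t-1,t-1)$, $(u,t)$, $(w,j)$ form a solution. This leaves only the cells in row $w$ when $D=\{w\}$. If a solution contains $(w,k)$, then for $j<t<k$ we may delete its columns $\ge t$ and add $(w,t)$. So it suffices to test $(w,k)$. □

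**Corollary 7.** *Let $j\in[k]$, $j<i$, and $[i-1]\subseteq\Gamma(i)$. Let $C\subseteq\{j,\dots,i\}$ be a clique containing $i$. Consider the packing-clique inequality*
$$
\sum_{t<j}x_{it}+x(C\times\{j\})\le1 .
$$
*For $j=1$, it defines a facet if and only if (R) holds and $C$ is a maximal clique of $G$. For $j\ge2$, it defines a facet if and only if (R) holds, $C$ is maximal in $G[j,i]$, the set $\{j-1,\dots,i-1\}$ is not a clique, and no $u>i$ is adjacent to all of $[i]$.*

*Proof.* For $j=1$ this is Theorem 3. Let $j\ge2$, and let $K$ be the support. Since $[i-1]\subseteq\Gamma(i)$, a cell $(i,t)$ is a head in every solution containing it. It therefore conflicts with all cells in columns $\ge t$ on smaller diagonals. In particular, $K$ is a conflict clique. For $c<j$ we have $B_c=\{(v,c):c\le v<i\}$, so $c\in T(K)$ if and only if $\{c,\dots,i-1\}$ is a clique.

It remains to determine $\mathrm{Ext}(K)$. A cell $(u,t)$ with $u>i$ and $2\le t\le j$ lies on a chain with $(i,t-1)$. By Lemma 2, a cell $(u,1)$ with $u>i$ belongs to $\mathrm{Ext}(K)$ if and only if $[i]\subseteq\Gamma(u)$. A cell $(u,j)\notin K$ with $u<i$ belongs to it if and only if $C\subseteq\Gamma(u)$. A cell to the right of column $j$ either lies on a chain with $(i,j)$ or conflicts with all $(i,t)$, $t<j$. Hence no such cell belongs to $\mathrm{Ext}(K)$ if and only if (R) holds. □

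## 4. Facets without Positive Coefficients in the First Column

Fix $j\in\{2,\dots,k\}$, and put $m:=j-1$ and $N:=n-m$. Cells in columns $\le m$ are *left* cells, and the others are *right* cells. We write $y$ for the restriction of $x$ to the right cells.

For $\delta\in[N]$, let $G_\delta:=G[\delta+m,n]$. Let $Q_\delta$ be the copy of $\mathrm{OP}_{k-m}(G_\delta)$ that uses the colors $j,\dots,k$. It is full-dimensional in the coordinates of the right cells on diagonals $\ge\delta$, and $Q_1\supseteq\dots\supseteq Q_N$. A chain of length $m$ with $d_m\le\delta$, together with a vertex of $Q_\delta$, is a solution. Conversely, if a solution has $y\ne0$, then $y\in Q_{d_m}$.

Let $\pi$ be a real vector on the right cells with a positive entry in column $j$. Define
$$
\beta_\delta:=\max\{\pi^{\mathrm T}y:y\in Q_\delta\},\qquad F_\delta:=\{y\in Q_\delta:\pi^{\mathrm T}y=\beta_\delta\}.
$$
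Then $\beta_1\ge\dots\ge\beta_N\ge0$ and $\beta_1>0$. If $\delta<\delta'$ and $\beta_\delta=\beta_{\delta'}$, then $F_{\delta'}\subseteq F_\delta$. Let $0\le b\le\beta_1$, and put $h:=\max\{\delta\in[N]:\beta_\delta\ge b\}$.

**Definition 1.** A *profile* is a function $p:[h]\times\{0,\dots,m\}\to\mathbb R$ that is non-increasing in the first argument, is non-decreasing in the second, and satisfies $p(\delta,0)=0$ and $p(\delta,m)=\beta_\delta-b$. The *profile inequality* is
$$
\pi^{\mathrm T}y-\sum_{\delta=1}^{h}\sum_{c=1}^{m}\bigl(p(\delta,c)-p(\delta,c-1)\bigr)\,x_{\langle\delta,c\rangle}\le b. \tag{3}
$$

Write (3) as $\pi^{\mathrm T}y-s^{\mathrm T}x\le b$, where $s\ge0$ is supported on the left cells. For a chain of length $r\le m$ with $d_r\le h$, telescoping gives
$$
\sum_{c=1}^r s_{\langle d_c,c\rangle}=p(d_r,r)+\sum_{c=1}^{r-1}\bigl(p(d_c,c)-p(d_{c+1},c)\bigr)\ \ge\ p(d_r,r). \tag{4}
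$$

**Definition 2.** A *route* consists of a chain of length $m$ with $d_m\le h$ and $p(d_c,c)=p(d_{c+1},c)$ for all $c<m$, together with a vertex of $F_{d_m}$.

A left cell $(u,c)$ is *insertable* if $s_{uc}=0$ and some route avoids row $u$ and has its head of column $c$ in a row $v<u$ with $v\notin\Gamma(u)$.

A left cell $\langle\delta,c\rangle$ is *null* if $\delta>h$ or $p(\delta,c)=0$.

Null cells have coefficient zero, and the straight chain to a null cell consists of null cells.

**Lemma 8.** *Inequality (3) is valid, and all routes are tight. Every tight solution consists of a route and insertable cells, or else $b=0$ and it consists of null cells.*

*Proof.* Suppose that a solution has $y=0$. Then the left-hand side is at most $0$. Equality in (3) requires $b=0$ and that all cells of the solution have coefficient zero. By (4) its heads are then null, and so are the cells below them.

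If the solution has $m$ left heads and $h<d_m\le N$, then $\pi^{\mathrm T}y\le\beta_{d_m}<b$. If $d_m\le h$, then by (4) its slack equals
$$
(\beta_{d_m}-\pi^{\mathrm T}y)+\sum_{c<m}\bigl(p(d_c,c)-p(d_{c+1},c)\bigr)+\sum_q s_q ,
$$
where $q$ runs over its left cells that are not heads. All terms are non-negative. They vanish exactly if the left heads and $y$ form a route and all these $q$ have $s_q=0$. Such cells $q$ are insertable. □

**Theorem 9.** *Every facet-defining inequality of $\mathrm{OP}_k(G)$ without a positive coefficient in column 1 is a non-negativity inequality or a profile inequality. This includes every facet containing the origin.*

*The profile inequality (3) defines a facet if and only if the following conditions hold.*

- **(A)** *$\pi$ is an outer normal of a facet of the Minkowski sum $Q_1+\dots+Q_h$.*
- **(B)** *For every $c\in[m]$ and every value $\theta$ of $p(\cdot,c-1)$, there is an insertable cell $\langle\delta,c\rangle$ with $\delta\le h$ and $p(\delta,c-1)=\theta$. If $b=0$, this is required only for $\theta>0$.*
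- **(C)** *If $b>0$, then every left cell on a diagonal larger than $h$ is insertable.*

*Proof.* Consider a facet-defining inequality with right-hand side $b$. The empty set is a solution, so $b\ge0$. Each $\{(v,1)\}$ is a solution, so for $b=0$ there is no positive coefficient in column 1. If no coefficient at all is positive, the inequality follows from the non-negativity inequalities and hence is one of them.

Otherwise, let $j\ge2$ be the first column with a positive coefficient. Write the inequality as $\pi^{\mathrm T}y-\bar s^{\mathrm T}x\le b$ with $\bar s\ge0$. It has a tight solution, so $b\le\beta_1$. Let $\rho(\delta,c)$ be the least $\bar s$-weight of a chain of length $c$ with $d_c\le\delta$, and let $\rho(\delta,0):=0$. Put
$$
p(\delta,c):=\min\{\rho(\delta,c),\ \beta_\delta-b\}\qquad(\delta\le h).
$$
Validity gives $\rho(\delta,m)\ge\beta_\delta-b$, and $\rho$ has the monotonicity required of a profile. Thus $p$ is a profile. From $\rho(\delta,c)\le\rho(\delta,c-1)+\bar s_{\langle\delta,c\rangle}$ we obtain $s\le\bar s$. So the given inequality is the sum of (3) and non-negative multiples of inequalities $-x_q\le0$. It defines a facet different from the faces $x_q=0$, and therefore $s=\bar s$.

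We turn to the characterization. The face of $Q_1+\dots+Q_h$ in direction $\pi$ is $F_1+\dots+F_h$. Thus (A) says that only multiples of $\pi$ are constant on each of $F_1,\dots,F_h$. For an equation $\pi'^{\mathrm T}y-s'^{\mathrm T}x=b'$ with $s'$ supported on the left cells, put $p'(\delta,c):=\sum_{t\le c}s'_{\langle\delta,t\rangle}$ for $\delta\le h$.

**Claim 4.** *The equation holds for all tight solutions if and only if*

- (E1) *$\pi'^{\mathrm T}y=p'(\delta,m)+b'$ for all $\delta\le h$ and $y\in F_\delta$;*
- (E2) *$p(\delta,c)=p(\delta',c)$ implies $p'(\delta,c)=p'(\delta',c)$;*
- (E3) *$s'$ vanishes on insertable cells; and if $b=0$, then $b'=0$ and $s'$ vanishes on null cells.*

*Proof.* Suppose that the equation holds for all tight solutions. The straight chain to $\langle\delta,m\rangle$ with a vertex of $F_\delta$ is a route, which gives (E1).

For (E2), let $\delta<\delta'$ and $c\ge1$. The chain with
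$$
d_1=\dots=d_c=\delta,\qquad d_{c+1}=\dots=d_m=\delta' \tag{5}
$$
together with a vertex of $F_{\delta'}$ is a route. For $c=m$ this uses $F_{\delta'}\subseteq F_\delta$. The chain has $s'$-weight $p'(\delta,c)+p'(\delta',m)-p'(\delta',c)$, so (E2) follows from (E1) for $\delta'$.

An insertable cell can be added to a route without losing tightness. If $b=0$, the empty solution and the straight chains to null cells are tight. This gives (E3).

Conversely, assume (E1)–(E3). The identity in (4) also holds for $s'$ and $p'$. By (E2), the chain of a route has $s'$-weight $p'(d_m,m)$. Hence routes satisfy the equation by (E1). The other tight solutions do so by Lemma 8 and (E3). □

"⇐" Assume (A)–(C), and let an equation satisfy (E1)–(E3). By (E1) and (A), $\pi'$ is a multiple of $\pi$. After subtracting a multiple of the equation of (3), we have $\pi'=0$. Then $p'(\cdot,m)$ is constant with value $-b'$.

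Suppose that $p'(\cdot,c)$ is constant with value $-b'$, where $c\ge1$. Let $\delta\le h$ and $\theta:=p(\delta,c-1)$. If $b=\theta=0$, then (E3) gives $p'(\delta,c-1)=0=-b'$. Otherwise (B) provides an insertable cell $\langle\delta',c\rangle$, and (E2) and (E3) give
$$
p'(\delta,c-1)=p'(\delta',c-1)=p'(\delta',c)=-b'.
$$
By induction, $p'$ is constant with value $-b'$. Since $p'(\cdot,0)=0$, we obtain $b'=0$ and $p'=0$. On diagonals larger than $h$, the vector $s'$ vanishes by (C) and (E3). So the equation of (3) is unique up to scaling, and (3) defines a facet.

"⇒" If one of the conditions fails, we construct a solution of (E1)–(E3) that is not a multiple of the equation of (3).

If (C) fails at a cell $q$, take $x_q=0$. In the other two cases we let $s'$ vanish on diagonals larger than $h$ and specify it through $p'$.

Suppose that (A) fails. Choose $\pi'$, not a multiple of $\pi$, with a constant value $\beta'_\delta$ on each $F_\delta$, $\delta\le h$. Put $b':=\beta'_h$ if $\beta_h=b$, and $b':=0$ otherwise. If $b=0$, then $b'=0$ in both cases, because $\beta_h=0$ implies $0\in F_h$. Equal values $\beta_\delta$ belong to nested faces and thus give equal values $\beta'_\delta$. Hence there is a function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $\varphi(\beta_\delta-b)=\beta'_\delta-b'$ for all $\delta\le h$. Then $p':=\varphi\circ p$ satisfies (E1) and (E2). It satisfies (E3) because $s'$ vanishes wherever $s$ does.

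Suppose that (B) fails for $c$ and $\theta$. Let $\chi(\delta,t):=1$ if $t<c$ and $p(\delta,t)=\theta$, and $\chi(\delta,t):=0$ otherwise. Put $b':=1$ if $\theta=0$, and $b':=0$ otherwise. Let $\pi':=0$ and $p':=\chi-b'$. Then $p'(\cdot,0)=0$ and $p'(\cdot,m)=-b'$, so (E1) holds, and (E2) is clear.

A cell with $s=0$ has $s'\ne0$ only if it is of the form $\langle\delta,c\rangle$ with $p(\delta,c-1)=\theta$. By assumption, no such cell is insertable. If $b=0$, then $\theta>0$, so $b'=0$ and no such cell is null. Hence (E3) holds. Finally, $s'\ne0$, since $\theta$ is a value of $p(\cdot,c-1)$. □

**Remark 10.** By (B), every positive value of the profile of a facet persists up to column $m$, and so equals some $\beta_\delta-b$. Let $0=\theta_0<\theta_1<\dots<\theta_r$ be the values of $p$. Then
$$
s^{\mathrm T}x=\sum_{i=1}^r(\theta_i-\theta_{i-1})\,x(S_i),\qquad S_i:=\{\langle\delta,c\rangle:p(\delta,c-1)<\theta_i\le p(\delta,c)\}.
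$$
Each $S_i$ is a shifted column. Thus the left part of the facet consists of one weighted shifted column for each positive level of $\beta_\delta-b$.

Condition (B) can often be read off from the graph.

**Lemma 11.** *Let $U$ be the set of rows of the cells $\langle\delta,c\rangle$, $\delta\le h$, with $p(\delta,c-1)=p(\delta,c)=\theta$. If $U$ contains two non-adjacent nodes, then one of these cells is insertable. For $\theta=\beta_1-b$, the converse holds as well.*

*Proof.* Let $v<u$ be non-adjacent nodes of $U$, with cells $\langle\delta,c\rangle$ and $\langle\delta',c\rangle$. The chain (5) together with a vertex of $F_{\delta'}$ is a route whose cells to the right of column $c$ lie below row $u$. So $(u,c)$ is insertable.

If $\theta=\beta_1-b$, then $\theta$ is the largest value of $p$, and the cells in question form an initial segment of column $c$. The head above an insertable cell of this segment therefore has its row in $U$. □

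### 4.1. Conflict Cliques and Shifted Columns

SCIs and CSCIs have the form $x(K)-x(S)\le0$, where $K$ is the end of a row or a clique within one column. We now allow any conflict clique that avoids column 1.

**Theorem 12.** *Let $K$ be a conflict clique with first column $j\ge2$ and largest diagonal $\eta$. Let $S=\{\langle1,c_1\rangle,\dots,\langle\eta,c_\eta\rangle\}$ be a shifted column with $c_\eta<j$. Then*
$$
x(K)-x(S)\le0 \tag{6}
$$
*is valid. It defines a facet if and only if the following conditions hold:*

1. *$\mathrm{Ext}(K)$ contains no cell in a column $\ge j$ on a diagonal $\le\eta$;*
2. *$T(K)$ contains no column $\ge j$;*
3. *for $c_1<c<j$, the set $U_c:=\{\delta+c-1:\delta\le\eta,\ c_\delta<c\}$ is not a clique of $G$.*

*In polynomial time, one can find a facet-defining inequality of the form (6) whose facet contains the face of a given one.*

*Proof.* Let $\pi$ be the incidence vector of $K$, and let $b=0$. Then $h=N$, and $\beta_\delta$ is $1$ for $\delta\le\eta$ and $0$ otherwise. Put $p(\delta,c):=1$ if $\delta\le\eta$ and $c_\delta\le c$, and $p(\delta,c):=0$ otherwise. With this profile, (3) becomes (6). Condition (C) is void, and (B) is Condition 3 by Lemma 11.

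We have $F_\delta\subseteq F_1$ for $\delta\le\eta$, and $F_\delta=Q_\delta$ for $\delta>\eta$. So a vector is constant on each $F_\delta$ exactly if it is constant on $F_1$ and vanishes on all diagonals larger than $\eta$.

The vertices of $Q_1$ are precisely the right parts of solutions. Hence right cells have the same conflicts in $Q_1$ as in $\mathrm{OP}_k(G)$. By Theorem 3 for $Q_1$, the linear functions constant on $F_1$ have a basis consisting of $x(K)$, the $x(K^c)$ with $j\le c\in T(K)$, and the $x_q$ for right cells $q\in\mathrm{Ext}(K)$. The sets $K$ and $K^c$ lie on diagonals $\le\eta$. Therefore (A) is equivalent to Conditions 1 and 2.

If Condition 1 or 2 fails, modify $K$ as in Corollary 4. This preserves $j$ and $\eta$, because a conflict clique attains its largest diagonal in its first column. The face grows strictly, as witnessed by the same straight chains as before.

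If Condition 3 fails for $c$, replace each $c_\delta$ by $\max\{c_\delta,c\}$. The old inequality is the sum of the new one and a valid inequality (6) for the conflict clique $U_c\times\{c\}$. The straight chain to $\langle1,c-1\rangle$ is tight only for the new inequality. So the dimension grows in every step. □

For $K=\{(i,j),\dots,(i,k(i))\}$ with $j<k(i)$, apply the proof of Corollary 5 to $G_1$. Conditions 1 and 2 then say that $i$ has a non-neighbor in $\{j,\dots,\min\{i-1,k\}\}$, which is the SCI criterion of [5, Theorem 20]. For CSCIs we obtain the following.

**Corollary 13.** *Let $K=C\times\{j\}$ in Theorem 12, and let $i=\max C$. Then (6) defines a facet if and only if $C$ is maximal in $G[j,i]$, Condition (R) holds, and no $U_c$ with $c_1<c<j$ is a clique.*

*Proof.* Condition 2 is void. Cells to the right of column $j$ on diagonals $\ge\eta$ lie on a chain with $(i,j)$. So Condition 1 amounts to maximality and (R). □

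**Example 14.** Corollaries 7 and 13 differ from the criteria in [5].

First, let $n=4$, $k=2$, and $E=\{13,23,14,34\}$. For $i=3$, $j=1$, and $C=\{1,3\}$, all conditions of [5, Theorem 15] hold. Nevertheless, $x_{11}+x_{31}\le1$ is dominated by $x_{11}+x_{31}+x_{41}\le1$.

Second, let $n=5$, $k=3$, $E=\{25,45\}$, $j=2$, and $C=\{4,5\}$. Then $D=\{4\}$ in Lemma 6, and the solution $\{(1,1),(3,2),(5,2),(4,3)\}$ proves (R). Hence
$$
x_{42}+x_{52}\le x_{11}+x_{21}+x_{31}+x_{41}
$$
defines a facet. However, Condition (3) of [5, Theorem 24], applied to the cell $(4,3)$, requires nodes 2 and 5 to be non-adjacent.

Finally, add to this graph a node 6 adjacent to all others. By Corollary 7, $x_{61}+x_{42}+x_{52}+x_{62}\le1$ defines a facet. It violates Condition (4) of [5, Theorem 17] in the same way.

### 4.2. Lifting Stable Set Inequalities

Let $a\ne0$ be a non-negative weight vector on $\{j,\dots,n\}$, and let $\pi^{\mathrm T}y=\sum_{v\ge j}a_vx_{vj}$. Then $\beta_\delta$ is the maximum weight of a stable set in $G_\delta$. Let $\mathcal A_\delta$ be the family of stable sets of $G_\delta$ attaining this weight.

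**Theorem 15.** *Let $2\le j\le k$. The facet-defining inequalities of $\mathrm{OP}_k(G)$ that have positive coefficients in column $j$ and in no other column are exactly the profile inequalities with $\pi$ as above that satisfy (B), (C), and the following conditions.*

- **(A1)** *The differences of incidence vectors of two sets from the same family $\mathcal A_\delta$, $\delta\le h$, together span a space of dimension $n-j$.*
- **(A2)** *If $j<k$, then for each node $u>j$ there is a non-empty $A\in\mathcal A_1\cup\dots\cup\mathcal A_h$ such that $u\notin A$ and $|\{\min A,\dots,u\}\setminus A|\ge k(u)-j$.*

*Proof.* Consider such a facet. From any solution we may delete the columns to the right of $j$, and then the cells of column $j$ with negative coefficient. So the inequality remains valid if all negative coefficients in columns $\ge j$ are replaced by zero. Since it defines a facet, there are no such coefficients. By Theorem 9, it remains to show that (A) is equivalent to (A1) and (A2).

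The vertices of $F_\delta$ are the vertices of $Q_\delta$ whose column $j$ is a set $A\in\mathcal A_\delta$. Suppose that such a vertex contains $(u,t)$ with $t>j$. Then $u\notin A$, and the set $\{\min A,\dots,u\}\setminus A$ contains $u$ and the rows of the heads of columns $j+1,\dots,t-1$. So it has at least $t-j$ elements.

Conversely, given $u\notin A$ and $t-j$ such elements including $u$, use them as single cells of columns $j+1,\dots,t$, with $u$ last. This gives a vertex of $F_\delta$, and deleting $(u,t)$ gives another one.

Thus, if (A2) fails for $u$, then $x_{u,k(u)}$ vanishes on every $F_\delta$, and (A) fails. If (A2) holds, every vector that is constant on each $F_\delta$ vanishes outside column $j$. Such a vector is constant on $F_\delta$ exactly if it gives all sets in $\mathcal A_\delta$ the same weight. Column $j$ has $n-j+1$ cells, so (A) is then equivalent to (A1). □

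**Corollary 16.** *Let $2\le j\le k$, and let $a^{\mathrm T}z\le\beta$ with $\beta>0$ define a facet of $\mathrm P(G[j,n])$. Then*
$$
\sum_{v=j}^n a_vx_{vj}\le\sum_{\delta=1}^{N}\beta_\delta\,x_{\langle\delta,j-1\rangle} \tag{7}
$$
*defines a facet of $\mathrm{OP}_k(G)$ if and only if (A2) holds with $h=N$. For $j=k$ it always does.*

*For $k=2$, the facets through the origin other than non-negativity facets are exactly the inequalities (7) with $j=2$ in which $a\ge0$, $a\neq 0$, is an outer facet normal of $\mathrm P(G[2,n])+\dots+\mathrm P(G[n,n])$.*

*Proof.* Take $b=0$ and $p(\delta,c)=0$ for $c<m$. Then (B) and (C) are void. In the first statement, $a\ge0$ because $\mathrm P(G[j,n])$ is down-monotone, and (A1) already holds for $\mathcal A_1$ alone. For $k=2$, the chosen profile is the only one and (A2) is void. Condition (A1) is then the stated facet condition. □

**Example 17.** Let $n=6$ and $k=2$, and let the nodes $2,\dots,6$ induce a cycle in this order. The odd hole inequality yields the facet
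$$
x_{22}+x_{32}+x_{42}+x_{52}+x_{62}\le2(x_{11}+x_{21}+x_{31})+x_{41}+x_{51}.
$$
Now add the chord $\{3,6\}$. The graph $G[2,6]$ becomes perfect, and the all-ones vector is no longer a facet normal of its stable set polytope. Still, the same inequality defines a facet. The numbers $\beta_\delta$ are unchanged, and the sets $\{2,4\},\{2,5\},\{3,5\},\{4,6\}\in\mathcal A_1$ and $\{5\},\{6\}\in\mathcal A_4$ verify (A1). So Theorem 15 also produces facets that come from no facet of the stable set polytope.

**Remark 18.** For a valid inequality $a^{\mathrm T}z\le\beta$ of $\mathrm P(G)$ with non-negative integral coefficients, [5, Proposition 21] gives the valid inequality
$$
\sum_v a_vx_{vj}-x(S)\le\beta-1,
$$
where $S$ is a shifted column as in Theorem 12 that reaches the largest diagonal of the support in column $j$. For $\beta\ge2$, this never defines a facet. Indeed, $x(S)=0$ forces $\sum_va_vx_{vj}=0$. So every tight solution satisfies both $x(S)=1$ and $\sum_va_vx_{vj}=\beta$. The weights $\beta_\delta$ in (7) remove this defect.

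**Remark 19.** Let $G$ be perfect. If a rational point $x^*\ge0$ violates an inequality of Theorem 15, a violated valid inequality $\sum_va_vx_{vj}-s^{\mathrm T}x\le b$ with $a,s,b\ge0$ can be found in polynomial time.

After scaling, the valid triples $(a,s,b)$ form a polytope in the unit cube with $0/\pm1$ constraints. These constraints say that $\rho(\delta,m)+b\ge\beta_\delta$ for all $\delta\in[N]$, where $\rho$ is the least $s$-weight of a chain, as in the proof of Theorem 9. They can be separated by computing shortest paths and maximum weight stable sets, and the latter takes polynomial time in perfect graphs [3]. By the equivalence of separation and optimization [3], we can maximize the violation at $x^*$ in polynomial time.

## 5. Conclusion

We characterized all facets of $\mathrm{OP}_k(G)$ with 0/1-coefficients and right-hand side 1. We also characterized all facets without a positive coefficient in the first column, up to a facet condition for polytopes with fewer colors. The four families studied in [5] are special cases.

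Our results do not give a complete linear description. The facets not covered have a positive coefficient in the first column and are not set packing inequalities. It would be interesting to find graph classes and labelings for which these can be listed as well. We have not tested the strengthening procedures computationally. In a branch-and-cut algorithm, they could be applied to every separated packing-clique inequality, SCI, or CSCI.
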